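# The Number of Separating Hyperplanes Needed to Solve Set-Valued Monotone Variational Inequalities in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** The δ-algorithmic scheme of Censor and Gibali avoids projecting a point $x$ onto the feasible set $C$. It uses instead any hyperplane that separates $C$ from the ball of radius $\delta\operatorname{dist}(x,C)$ around $x$. We determine how many such hyperplanes are needed to solve, to accuracy $\varepsilon$, a variational inequality with a bounded feasible set and a maximal monotone point-to-set operator of full domain. The bounds are worst-case over the dimension and the admissible hyperplanes, and the lower bounds cover all randomized methods.

For constant $\delta$ and normalized data, the number is $\Theta\big(\varepsilon^{-1}+(1-\delta^2)\delta^{-2}\varepsilon^{-2}\big)$, with absolute constants. If $\delta$ is any nonincreasing function of the distance $r$ with infimum $\delta_0>0$, we give the number up to a factor $O(\delta_0^{-2})$. Among such functions, hyperplanes are as efficient in order as exact projections if and only if $1-\delta(r)=O(r)$. One explicit algorithm attains these bounds together with the optimal order $\varepsilon^{-2}$ of operator evaluations. It does not need paramonotonicity.

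**Key words:** *variational inequality, maximal monotone mapping, separating hyperplanes, oracle complexity, acceleration*

**Mathematics Subject Classification:** *47H05, 47J20, 65K15, 68Q25, 90C60*

## 1 Introduction

Let $C\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $T:\mathbb R^n\to\mathcal P(\mathbb R^n)$ be maximal monotone. The Variational Inequality Problem VIP$(T,C)$ asks for $x^*\in C$ and $u^*\in T(x^*)$ with

$$\langle u^*,c-x^*\rangle\ge0\quad\text{for all }c\in C.\tag{1.1}$$

Projecting onto $C$ is often the expensive part of solving (1.1). Fukushima [7], Censor and Gibali [4] and Gibali [8] replace $C$ by a half-space that contains it. In [4, 8] the bounding hyperplane is arbitrary, provided that it separates $C$ from the ball of radius $\delta\operatorname{dist}(x,C)$ around the current point $x$. This is worthwhile only if the hyperplanes cost less in total than the projections they replace. One therefore needs to know how many hyperplanes are required, and how this depends on the radius of the ball.

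We answer this question. We allow $\delta=\delta(r)$ to improve as $r=\operatorname{dist}(x,C)$ decreases, as it does for smooth constraints. Let $\delta(\cdot)$ be nonincreasing with infimum $\delta_0>0$, and put

$$s(r):=\frac{\sqrt{1-\delta(r)^2}}{\delta(r)},\qquad \Psi(\varepsilon):=\inf_{0<r\le\varepsilon}\left\{\frac1{\sqrt{r\varepsilon}}+\frac{s(r)^2}{\varepsilon^2}\right\}.\tag{1.2}$$

Suppose that $C$ lies in the unit ball, and that $T$ has full domain and is bounded by one on the ball of radius four. We seek a point whose distance from $C$ and Minty gap are both at most $\varepsilon$. Theorem 5.8 shows that the number of hyperplanes needed, in the worst case over all dimensions, lies between absolute multiples of $\Psi(\varepsilon)$ and of $\delta_0^{-2}\min\{\Psi(\varepsilon),\varepsilon^{-2}\}$. This gives the following orders.

| Separation rule | Number of hyperplanes |
|---|---|
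| $\delta=1$ (exact projections) | $\varepsilon^{-1}$ |
| constant $\delta$, uniformly in $\delta$ | $\varepsilon^{-1}+(1-\delta^2)\delta^{-2}\varepsilon^{-2}$ |
| $1-\delta(r)\asymp r^p$ near $0$, with $0<p<1$ | $\varepsilon^{-(2+p)/(1+2p)}$ |
| $1-\delta(r)=O(r)$, and only in this case | $\varepsilon^{-1}$ |

Our algorithm attains these counts with $O(\varepsilon^{-2})$ evaluations of an arbitrary selection of $T$, which is also optimal. For Lipschitz operators, a variant uses $O(\varepsilon^{-1})$ evaluations. The lower bounds on hyperplanes hold already for affine operators that are known in advance, so smoothness of $T$ does not remove them.

Section 2 discusses earlier work and Section 3 contains preliminaries. The algorithm is stated in Section 4. Section 5 contains its analysis, the lower bounds and special cases, and Section 6 concludes.

## 2 Relation with Previous Work

At an infeasible iterate, the scheme of [8] takes the following step.

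**Algorithm 1** (the δ-algorithmic scheme)

**Iterative step:** Given $x^k\notin C$ and a step size $\beta_k$, take $u^k\in T(x^k)$ and a half-space $H_k\supseteq C$ with $\operatorname{dist}(x^k,H_k)\ge\delta\operatorname{dist}(x^k,C)$. Set

$$x^{k+1}=P_{H_k}\big(x^k-\beta_ku^k/\max\{1,\|u^k\|\}\big).$$

The separation of balls originates with Aharoni, Berman and Censor [1]. The analysis in [8], like that of Bello Cruz and Iusem [3], is asymptotic and assumes paramonotonicity. Recent half-space methods include [2, 6]. For related methods that linearize the constraints, iteration counts of order about $\varepsilon^{-2}$ appear in [11, 21]. Lower bounds on operator evaluations for a class of such methods are given in [20].

Two classical ideas explain the extreme rows of the table. For a fixed $\delta<1$, subgradients of a Lipschitz convex function give δ-separating hyperplanes for a suitably scaled epigraph. The order $\varepsilon^{-2}$ is therefore to be expected from Nemirovsky and Yudin [15]. For $\delta=1$ and convex minimization, Thekumparampil, Jain, Netrapalli and Oh [18] used smoothing to obtain $O(\varepsilon^{-1})$ projections with $O(\varepsilon^{-2})$ subgradients. Theirs is the closest earlier upper bound. To our knowledge, the sharp dependence on the radius in (1.2), and the resulting threshold, are new.

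We use several known techniques.

- The outer loop is Nesterov's acceleration [16] applied to the squared distance. The inner loop is a form of Lan's sliding [12], which Lan and Ouyang [13] extended to variational inequalities.
- The accumulation of oracle errors under acceleration was analyzed by Devolder, Glineur and Nesterov [5].
- The subroutine that deepens a cut is a Halpern iteration [10]. Pang [17] proved a related $O(1/k)$ rate for Haugazeau's method.
- The Lipschitz variant uses the extragradient estimate of Nemirovski [14].
- The lower bounds use chains of hidden directions, as in [15], Guzmán and Nemirovski [9], and Woodworth and Srebro [19].

The two bounds match because each depends on the rule at a single distance. In the algorithm, the errors of cuts taken beyond that distance are absorbed by the progress those cuts produce (Lemma 5.3). In the hard instance, exact projections from within that distance reveal at most one new direction each (Lemma 5.6).

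## 3 Preliminaries

We write $B_r$ for the closed ball of radius $r$ about the origin, $P_S$ for the metric projection onto $S$, and $d(x):=\operatorname{dist}(x,C)$. The Minty gap is

$$\operatorname{Gap}(x):=\sup\{\langle v,x-c\rangle\mid c\in C,\ v\in T(c)\}.$$

A point $x$ is an **$\varepsilon$-solution** if $d(x)\le\varepsilon$ and $\operatorname{Gap}(x)\le\varepsilon$. For a maximal monotone operator of full domain, the $0$-solutions are exactly the solutions of (1.1).

**Definition 3.1.** (i) A *cut at $y$* is a vector $w$ such that

$$\langle w,y-c\rangle\ge\|w\|^2\quad\text{for all }c\in C.\tag{3.1}$$

Equivalently, $w=y-P_H(y)$, where $H\supseteq C$ is a closed half-space or $\mathbb R^n$.

(ii) A *rule* is a nonincreasing function $\delta:(0,\infty)\to(0,1]$ with $\delta_0:=\inf\delta>0$. The function $s$ in (1.2) is then nondecreasing, with supremum $s_0:=(\delta_0^{-2}-1)^{1/2}$.

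(iii) A *δ-oracle* assigns to each $y$ a cut $w$ at $y$, with $\|w\|\ge\delta(d(y))\,d(y)$ whenever $y\notin C$. The last condition is equivalent to

$$d(y)^2-\|w\|^2\le s(d(y))^2\|w\|^2.\tag{3.2}$$

For a constant rule this is the separation requirement of [8]. If $w$ is a cut at $y$ and $\nu=y-P_C(y)$, then (3.1) gives

$$\|\nu-w\|^2\le d(y)^2-\|w\|^2.\tag{3.3}$$

**Definition 3.2.** An *instance* consists of $T$, $C$, a selection of $T$ and a δ-oracle. A *method* knows $n$, $\varepsilon$ and the rule. It calls the selection and the oracle at arbitrary points, and then returns a point. Its choices are measurable functions of earlier answers and a random seed.

A method *solves* a class of instances with $N$ cuts and $E$ evaluations if, on each instance, it respects these budgets and returns an $\varepsilon$-solution with probability at least $1/2$.

Throughout, $t_j:=2/(j+1)$ and $\omega_j^m:=2j/(m(m+1))$.

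**Lemma 3.3.** *We have $\sum_{j=1}^m\omega_j^m=1$ and $\sum_{j=1}^m\omega_j^mt_j\le4/m$. If $Q_j=(1-t_j)Q_{j-1}+t_jq_j$ for $1\le j\le m$, then $Q_m=\sum_{j=1}^m\omega_j^mq_j$. The same implication holds with "$\ge$" in both relations.*

*Proof.* The first two claims follow from $\sum_{j\le m}j=m(m+1)/2$ and $jt_j\le2$. For the rest, multiply the recursion by $j(j+1)$ and sum. □

The lower bounds use random *hidden directions* $v_1,\dots,v_m\in\mathbb R^{mb}$. The vector $v_i$ is supported on the $i$-th block of $b$ coordinates. Its entries there are $\pm b^{-1/2}$, and all signs are independent and uniform. These vectors are independent and orthonormal.

**Lemma 3.4.** *Consider at most $K$ pairs $(i,p)$, where $p\in\mathbb R^{mb}$ is a measurable function of $v_1,\dots,v_{i-1}$. If $b\ge2\gamma^{-2}\ln(8K)$, then with probability at least $3/4$ all the pairs satisfy $|\langle v_i,p\rangle|\le\gamma\|p\|$.*

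*Proof.* Condition on $v_1,\dots,v_{i-1}$. By Hoeffding's inequality, a given pair fails with probability at most $2e^{-b\gamma^2/2}\le1/(4K)$. □

## 4 The Accelerated δ-Algorithmic Scheme

We make the following assumptions.

**Condition 4.1.** The set $C\subseteq B_1$ is nonempty, closed and convex. The operator $T$ is maximal monotone with domain $\mathbb R^n$, and $\|u\|\le1$ whenever $x\in B_4$ and $u\in T(x)$.

**Condition 4.2.** A δ-oracle for $C$ is available, and its rule is known.

The numerical bounds in Condition 4.1 are a normalization. If $C\subseteq B_R$ and $T$ is bounded by $M$ on $B_{4R}$, use $C/R$, $T(R\,\cdot)/M$ and $\delta(R\,\cdot)$. An $\varepsilon$-solution then corresponds to distance $\varepsilon R$ and gap $\varepsilon MR$.

The first routine combines several cuts into a deeper one.

**Algorithm 2** (deepening a cut at $y$)

**Initialization:** Fix an integer $\ell\ge1$, and set $p^0=y$, $G_0=0$.

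**Iterative step:** For $j=1,\dots,\ell$, call the oracle at $q^j=t_jy+(1-t_j)p^{j-1}$. With its answer $g^j$, set

$$p^j=q^j-g^j,\qquad G_j=(1-t_j)G_{j-1}+t_j(1-t_j)\|y-p^{j-1}\|^2+\|g^j\|^2.$$

**Output:** The longer of $g^1$ and $y-P_H(y)$, where

$$H=\{c\mid\|c-p^\ell\|^2+G_\ell\le\|c-y\|^2\}.$$

The inequality defining $H$ is affine in $c$, so $P_H$ is explicit.

**Algorithm 3** (the accelerated δ-algorithmic scheme)

**Initialization:** Given $\varepsilon\in(0,1]$, set $x^0=z^0=0$, $a_0=0$ and

$$N=\big\lceil\min\{432\,\Psi(\varepsilon),\,24\,\varepsilon^{-2}\}\big\rceil,\qquad\lambda=\frac6{\varepsilon N^2},\qquad\ell=\max\{1,\lceil400s_0^2\rceil\}.$$

**Iterative step:** For $k=1,\dots,N$, let $a_k\ge1$ solve $a_k^2-a_k=a_{k-1}^2$, and put $m_k=\lceil24\lambda a_k/\varepsilon\rceil$.

**(1)** Set $y^k=x^{k-1}+(z^{k-1}-x^{k-1})/a_k$. Let $w^k$ be the output of Algorithm 2 at $y^k$.

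**(2)** Set $x^{k,1}=z^{k-1}-\frac12a_kw^k$. For $j=1,\dots,m_k$, take $u^{k,j}\in T(x^{k,j})$ and set

$$x^{k,j+1}=(1-t_j)x^{k,j}+t_j\big(x^{k,1}-\lambda a_ku^{k,j}\big).$$

**(3)** Set

$$\tilde x^k=\sum_{j=1}^{m_k}\omega_j^{m_k}x^{k,j},\qquad x^k=x^{k-1}+\frac{\tilde x^k-x^{k-1}}{a_k},\qquad z^k=P_{B_1}(x^{k,m_k+1}).$$

**Output:** $x^N$.

**Remark 4.3.** As in [8], the distance to $C$ is never computed. Apart from the oracle calls, every step has a closed form, and only a fixed number of vectors is stored.

## 5 Convergence and Complexity

We first show that repetition divides $s_0^2$ by a multiple of the number of calls.

**Lemma 5.1.** *The output $w$ of Algorithm 2 is a cut at $y$. It satisfies (3.2) if $y\notin C$, and it always satisfies*

$$d(y)^2-\|w\|^2\le\frac{4s_0^2}{\ell}\|w\|^2.$$

*Moreover, $d(q^j)\le d(y)$ for all $j$.*

*Proof.* We claim that

$$\|c-p^j\|^2+G_j\le\|c-y\|^2\quad\text{for all }c\in C.\tag{5.1}$$

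This is clear for $j=0$. The inductive step follows from the identity

$$\|c-q^j\|^2=t_j\|c-y\|^2+(1-t_j)\|c-p^{j-1}\|^2-t_j(1-t_j)\|y-p^{j-1}\|^2$$

and from $\|c-p^j\|^2\le\|c-q^j\|^2-\|g^j\|^2$, which is a consequence of (3.1).

Thus $C\subseteq H$. Since $q^1=y$, both candidates for $w$ are cuts at $y$. The definition of $H$ gives $\operatorname{dist}(y,H)^2\ge G_\ell$. Also $G_j\ge0$, so (5.1) and the convexity of $d$ give $d(q^j)\le d(y)$.

Next,

$$d(y)\le\|y-q^j\|+d(q^j)\le(1-t_j)\|y-p^{j-1}\|+\|g^j\|/\delta_0.$$

Since $(1-t_j)/t_j+\delta_0^{-2}=t_j^{-1}+s_0^2$, the Cauchy–Schwarz inequality yields

$$d(y)^2\le\big(t_j(1-t_j)\|y-p^{j-1}\|^2+\|g^j\|^2\big)\big(t_j^{-1}+s_0^2\big).$$

Hence $G_j\ge(1-t_j)G_{j-1}+t_jd(y)^2/(1+t_js_0^2)$. By Lemma 3.3 and Jensen's inequality,

$$\|w\|^2\ge G_\ell\ge\sum_{j=1}^\ell\frac{\omega_j^\ell\,d(y)^2}{1+t_js_0^2}\ge\frac{d(y)^2}{1+4s_0^2/\ell}.$$

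Finally, (3.2) holds because $\|w\|\ge\|g^1\|$. □

We record some facts about the parameters. The recursion for $a_k$ gives

$$a_{k-1}+\tfrac12\le a_k\le a_{k-1}+1,\qquad\tfrac k2\le a_k\le k,\qquad\sum_{k=1}^Na_k=a_N^2,\qquad x^N=\frac1{a_N^2}\sum_{k=1}^Na_k\tilde x^k.\tag{5.2}$$

With $\bar s:=\min\{s(5\lambda),1/10\}$, we also have

$$N\ge24/\varepsilon,\qquad\lambda a_k\le1/4,\qquad N\ge216\,\bar s^2/\varepsilon^2.\tag{5.3}$$

The first inequality follows from $\Psi(\varepsilon)\ge1/\varepsilon$, and it implies the second. The third is clear if $N\ge24\varepsilon^{-2}$. Otherwise $N\ge432\Psi(\varepsilon)$, so some $r\le\varepsilon$ satisfies $N\ge216\big((r\varepsilon)^{-1/2}+s(r)^2\varepsilon^{-2}\big)$. Then $5\lambda\le r$, and hence $\bar s\le s(r)$.

The next two lemmas do not use the inclusion $u^{k,j}\in T(x^{k,j})$. They assume only that

$$\|u^{k,j}\|\le1\quad\text{whenever }x^{k,j}\in B_4.\tag{5.4}$$

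**Lemma 5.2.** *Under (5.4), all the points $x^{k,j}$ lie in $B_4$, and*

$$a_kd(y^k)\le5,\qquad a_kd(x^k)\le3,\qquad\|x^k-y^k+\tfrac12w^k\|\le\lambda.$$

*Proof.* Suppose that $a_{k-1}d(x^{k-1})\le3$, which is true for $k=1$. By convexity and (5.2),

$$a_kd(y^k)\le(a_k-1)d(x^{k-1})+d(z^{k-1})\le3+2.$$

Since $\|w^k\|\le d(y^k)$, we get $\|x^{k,1}\|\le7/2$. Induction on $j$ now gives $\|x^{k,j}-x^{k,1}\|\le\lambda a_k\le1/4$, so $x^{k,j}\in B_4$. The third inequality follows from $x^k-y^k=(\tilde x^k-z^{k-1})/a_k$.

Let $\nu=y^k-P_C(y^k)$. By (3.3), Lemma 5.1 and the choice of $\ell$, we have $\|\nu-w^k\|\le d(y^k)/10$. Therefore

$$d(x^k)\le\|\nu-\tfrac12w^k\|+\lambda\le\tfrac{11}{20}d(y^k)+\lambda,$$

and $a_kd(x^k)\le11/4+1/4=3$. □

**Lemma 5.3.** *Under (5.4), $d(x^N)\le\varepsilon$, and for every $c\in C$,*

$$\frac1{a_N^2}\sum_{k=1}^Na_kS_k\le\varepsilon,\qquad\text{where }S_k:=\sum_{j=1}^{m_k}\omega_j^{m_k}\langle u^{k,j},x^{k,j}-c\rangle.\tag{5.5}$$

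*Proof.* Lemma 5.2 gives $d(x^N)\le6/N\le\varepsilon$. To prove (5.5), fix $k$ and abbreviate

$$a=a_k,\quad m=m_k,\quad w=w^k,\quad\Delta=x^k-y^k,\quad e=d(y^k)^2-\|w\|^2.$$

*Step 1: the inner loop.* Define

$$q_j(x)=\langle\lambda au^{k,j}+\tfrac12aw,\,x\rangle+\tfrac12\|x-z^{k-1}\|^2,\qquad Q_j=(1-t_j)Q_{j-1}+t_jq_j,\qquad Q_0=0.$$

The gradient $\rho_j:=\nabla q_j(x^{k,j})=\lambda au^{k,j}+x^{k,j}-x^{k,1}$ has norm at most $2\lambda a$, and $x^{k,j+1}=x^{k,j}-t_j\rho_j$. Expanding $q_j$ about $x^{k,j}$ shows by induction that, for $j\ge1$,

$$Q_j(x)=Q_j^*+\tfrac12\|x-x^{k,j+1}\|^2,\qquad Q_j^*=(1-t_j)Q_{j-1}^*+t_j\big(q_j(x^{k,j})-\tfrac12t_j\|\rho_j\|^2\big).$$

By Lemma 3.3,

$$\sum_j\omega_j^m\big(q_j(x^{k,j})-q_j(c)\big)\le-\tfrac12\|c-x^{k,m+1}\|^2+\frac{8\lambda^2a^2}m.$$

Jensen's inequality gives $\sum_j\omega_j^m\|x^{k,j}-z^{k-1}\|^2\ge a^2\|\Delta\|^2$. Also $\|c-z^k\|\le\|c-x^{k,m+1}\|$, because $c\in B_1$. With the choice of $m$, we obtain

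$$\lambda aS_k+\tfrac12a\langle w,\tilde x^k-c\rangle+\tfrac12a^2\|\Delta\|^2\le\tfrac12\|z^{k-1}-c\|^2-\tfrac12\|z^k-c\|^2+\tfrac13\lambda a\varepsilon.\tag{5.6}$$

*Step 2: the cut.* Let $A(x)=\frac12\|w\|^2+\langle w,x-y^k\rangle$. By (3.1), for every $x$,

$$A(x)\le\langle w,x-c\rangle,\qquad A(x)\le\langle w,x-P_C(x)\rangle-\tfrac12\|w\|^2\le\tfrac12d(x)^2.$$

With $\nu=y^k-P_C(y^k)$, inequality (3.3) gives

$$\tfrac12d(x^k)^2\le\tfrac12\|\nu+\Delta\|^2=A(x^k)+\tfrac12e+\langle\nu-w,\Delta\rangle+\tfrac12\|\Delta\|^2\le A(x^k)+\tfrac32e+\tfrac34\|\Delta\|^2.$$

Since $A$ is affine, $aA(\tilde x^k)=a^2A(x^k)-a_{k-1}^2A(x^{k-1})$. Put $\Phi_k:=\frac12\|z^k-c\|^2+\frac14a_k^2d(x^k)^2$. Inserting these relations in (5.6) yields

$$\lambda aS_k\le\Phi_{k-1}-\Phi_k+a^2\big(\tfrac34e-\tfrac18\|\Delta\|^2\big)+\tfrac13\lambda a\varepsilon.\tag{5.7}$$

*Step 3: only cuts near $C$ contribute an error.* By Lemma 5.1, $e\le\|w\|^2/100$.

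If $\|w\|\ge4\lambda$, then $\|\Delta\|\ge\|w\|/4$ by Lemma 5.2. Since $3/400<1/128$, the bracket in (5.7) is nonpositive.

If $\|w\|<4\lambda$, then $d(y^k)<5\lambda$. Lemma 5.1 gives $e\le\bar s^2\|w\|^2$, so the bracket is at most $12\bar s^2\lambda^2$.

Now sum (5.7) over $k$, using $\Phi_0\le1/2$ and $\sum_ka_k^2\le Na_N^2$. Dividing by $\lambda a_N^2$ gives

$$\frac1{a_N^2}\sum_ka_kS_k\le\frac2{\lambda N^2}+12\bar s^2\lambda N+\frac\varepsilon3=\frac{2\varepsilon}3+\frac{72\bar s^2}{\varepsilon N}\le\varepsilon,$$

where the last step uses (5.3). □

**Theorem 5.4.** *Assume Conditions 4.1 and 4.2, and let $\varepsilon\in(0,1]$.*

*(i) Algorithm 3 returns an $\varepsilon$-solution. It uses at most $169\,\varepsilon^{-2}$ evaluations and $O\big(\delta_0^{-2}\min\{\Psi(\varepsilon),\varepsilon^{-2}\}\big)$ cuts.*

*(ii) If $T$ is also single-valued and $1$-Lipschitz on $B_4$, a deterministic variant returns an $\varepsilon$-solution with the same order of cuts and $O(\varepsilon^{-1})$ evaluations.*

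*The implied constants are absolute.*

*Proof.* (i) For $c\in C$ and $v\in T(c)$, monotonicity gives $\langle v,\tilde x^k-c\rangle\le S_k$. By (5.2) and Lemma 5.3, $x^N$ is an $\varepsilon$-solution. The number of cuts is $N\ell\le400\delta_0^{-2}N$. The number of evaluations is

$$\sum_km_k\le N+24\lambda a_N^2/\varepsilon\le(25+144)\,\varepsilon^{-2}.$$

(ii) The weights $\lambda a_k$ are at most $1/4$, and their sum $\Lambda=\lambda a_N^2$ lies in $[3/(2\varepsilon),6/\varepsilon]$. We can therefore divide the iterations in advance into consecutive groups with total weights $\theta_i\in[1/4,3/4]$. There are at most $24/\varepsilon$ groups.

Start with $p_1=0$. Throughout group $i$, run Algorithm 3 with

$$u^{k,j}=\tfrac1{21}\big(T(p_i)+(x^{k,j}-p_i)/\theta_i\big).$$

Let $\hat x_i$ be the average of the points $x^{k,j}$ of the group, with weights $\lambda a_k\omega_j^{m_k}/\theta_i$. At the end of the group, put

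$$g_i=\theta_i\big(T(\hat x_i)-T(p_i)\big),\qquad p_{i+1}=P_{B_1}(\hat x_i-g_i).$$

Then (5.4) holds, $\hat x_i\in B_4$, and $\|g_i\|\le\|\hat x_i-p_i\|$. By Jensen's inequality,

$$\begin{aligned}21\sum_{k\in\text{group }i}\lambda a_kS_k&\ge\theta_i\langle T(p_i),\hat x_i-c\rangle+\langle\hat x_i-p_i,\hat x_i-c\rangle\\&=\theta_i\langle T(\hat x_i),\hat x_i-c\rangle+\tfrac12\big(\|\hat x_i-g_i-c\|^2-\|p_i-c\|^2+\|\hat x_i-p_i\|^2-\|g_i\|^2\big)\\&\ge\theta_i\langle T(c),\hat x_i-c\rangle+\tfrac12\|p_{i+1}-c\|^2-\tfrac12\|p_i-c\|^2.\end{aligned}$$

Sum over $i$, and use (5.5) and $x^N=\sum_i\theta_i\hat x_i/\Lambda$. This gives $\operatorname{Gap}(x^N)\le21\varepsilon+1/(2\Lambda)\le22\varepsilon$, at the cost of two evaluations per group.

Finally, replace $\varepsilon$ by $\varepsilon/22$. Replacing $r$ by $r/22$ in (1.2) shows that $\Psi(\varepsilon/22)\le22^2\Psi(\varepsilon)$. □

### 5.1 Lower bounds

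The next three proofs share one pattern. We fix the seed of a method and build an instance from hidden directions. We define *simulated runs*, whose early answers involve only the first few directions, and apply Lemma 3.4 to vectors from these runs. On the resulting *good event*, the true run agrees with a simulated run.

If the method fails on the good event for every seed, then averaging gives an instance on which it succeeds with probability at most $1/4$. We pad runs with dummy calls so that the budget is used exactly. All the instances satisfy Condition 4.1, and their dimension is polynomial in the budget.

**Lemma 5.5.** *Let $\varepsilon\le1/112$. Suppose that, in every dimension, some method solves with $N$ cuts all instances that have a $1$-Lipschitz linear operator and the exact oracle $y\mapsto y-P_C(y)$. Then $N\ge1/(224\varepsilon)$, however many evaluations are allowed.*

*Proof.* Put $m=2N+1$, $h=1/(2\sqrt m)$ and $\gamma=h/(6m)$. Define

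$$f_1(x)=h-\langle v_1,x\rangle-2\gamma,\qquad f_i(x)=\langle v_{i-1}-v_i,x\rangle-2\gamma\quad(2\le i\le m).$$

Let $X_0$ consist of the points of $B_{1/2}$ with $f_i\le0$ for all even $i$. Define $X_1$ in the same way for odd $i$. Both sets contain $x^*=h\sum_iv_i$. Take

$$C=X_0\times X_1\times B_{1/2},\qquad T(x,x',y)=\tfrac16(y,\,-y,\,x'-x).$$

The operator is skew, and its evaluations carry no information about the $v_i$.

In the simulated run, answer call $k$ by projecting onto the larger set that omits the constraints with $i>2k$. The $k$-th query depends only on $v_1,\dots,v_{2k-2}$. Thus the $X_1$-component of its projection depends only on $v_1,\dots,v_{2k-1}$, and the $X_0$-component depends only on $v_1,\dots,v_{2k}$. In each component, the omitted constraints involve only later directions.

Apply Lemma 3.4 to each component and its later directions. Include also the pair $(m,\hat x)$, where $(\hat x,\hat x',\hat y)$ is the simulated output. On the good event all omitted constraints hold, so the simulated projections are the true ones.

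Suppose that the output is then an $\varepsilon$-solution. Testing the gap at the points $(x^*,x^*,y)$ gives $\|\hat x-\hat x'\|\le12\varepsilon$. So $\hat x$ is within $\varepsilon$ of $X_0$ and within $13\varepsilon$ of $X_1$. In particular, $\|\hat x\|\le1$.

The sum of the $f_i$ over either parity class has a gradient of norm at most $\sqrt m$. Therefore

$$\frac h2\le h-\langle v_m,\hat x\rangle-2m\gamma=\sum_{i=1}^mf_i(\hat x)\le14\varepsilon\sqrt m.$$

Hence $2N+1\ge1/(56\varepsilon)$, which proves the claim. □

**Lemma 5.6.** *Let $\varepsilon\le1/16$, let $N\ge1/\varepsilon$ be an integer, and put $r=1/(2048\,\varepsilon N^2)$. Suppose that*

$$s(r)^2\ge4096\,\varepsilon^2N.\tag{5.8}$$

*Then, in some dimension, no method solves all instances with a constant operator using $N$ cuts, however many evaluations are allowed.*

*Proof.* Put

$$m=2N,\qquad\sigma=16\varepsilon\sqrt m,\qquad\sigma'=\min\{\sigma,1\},\qquad\gamma=\frac1{16m^{3/2}}.$$

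Then $\gamma\le\sigma'$ and $r=\gamma/(2\sigma)$, and (5.8) says that $s(r)^2\ge8\sigma^2$. In $\mathbb R^{mb}\times\mathbb R$ let

$$C_j=\big\{(x,h)\ \big|\ \|x\|\le\tfrac12,\ |h|\le\tfrac12,\ h\ge\sigma(\langle v_i,x\rangle-3i\gamma)\text{ for }1\le i\le j\big\}.$$

Take $C=C_m$ and $T\equiv(0,1)$.

For $q\notin C$, let $j(q)$ be the least $j\ge1$ with $\operatorname{dist}(q,C_j)\ge\delta(d(q))\,d(q)$. For $q\in C$, put $j(q)=1$. The map $q\mapsto q-P_{C_{j(q)}}(q)$ is a δ-oracle for $C$.

*Claim.* Let $q=(\xi,\tau)$, $1\le k\le N$ and $(x,h)=P_{C_k}(q)$. If

$$|\langle v_k,\xi\rangle|\le\gamma\|\xi\|\qquad\text{and}\qquad|\langle v_i,x\rangle|\le\gamma\quad\text{for all }i>k,\tag{5.9}$$

then $j(q)\le k$.

This is clear if $(x,h)\in C$. Otherwise,

$$h<h':=\max_{i>k}\sigma(\langle v_i,x\rangle-3i\gamma)\le-\sigma(3k+2)\gamma<0,$$

and $(x,h')\in C$. Write $\rho=\operatorname{dist}(q,C_k)$. The constraint $h\le1/2$ is inactive, and $(0,1/4)$ is a Slater point of $C_k$. The optimality conditions for the projection therefore give nonnegative multipliers with

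$$\xi-x=\mu x+\sigma\sum_{i=1}^k\mu_iv_i,\qquad h-\tau=\mu_0+\sum_{i=1}^k\mu_i.$$

In particular, $\mu_k\le\rho$. Since $\|\xi\|\le1+\rho$, we have

$$(1+\mu)\langle v_k,x\rangle=\langle v_k,\xi\rangle-\sigma\mu_k\ge-\gamma(1+\rho)-\sigma\rho.$$

From $\|\xi-x\|\le\rho$ we also get $\langle v_k,x\rangle\ge-\gamma(1+\rho)-\rho$. These two bounds give $\langle v_k,x\rangle\ge-\gamma-2\sigma'\rho$. The $k$-th constraint now implies

$$0<h'-h\le\sigma(2\sigma'\rho-\gamma).$$

It follows that $d(q)\ge\rho>r$, and that $d(q)\le\rho+h'-h\le(1+2\sigma\sigma')\rho$. Hence

$$d(q)^2-\rho^2\le8\sigma^2\rho^2\le s(r)^2\rho^2\le s(d(q))^2\rho^2.$$

By (3.2), $j(q)\le k$. This proves the claim.

For each of the $N!$ sequences $(j_1,\dots,j_N)$ with $1\le j_k\le k$, consider the simulated run that answers call $k$ by projecting onto $C_{j_k}$. Its $k$-th query $q$ depends only on $v_1,\dots,v_{k-1}$. The point $P_{C_k}(q)$ depends only on $v_1,\dots,v_k$, and the output $(\hat x,\hat h)$ depends only on $v_1,\dots,v_N$.

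Apply Lemma 3.4 with $K=(N+1)!\,m$. On the good event, (5.9) holds at every call of every simulated run. Moreover, every simulated output satisfies $|\langle v_i,\hat x\rangle|\le\gamma\|\hat x\|$ for $i>N$. By the claim and induction on $k$, the true run is one of the simulated runs.

Suppose that its output is within $\varepsilon$ of $C$, so that $\|\hat x\|\le1$. Put $\bar v=N^{-1}\sum_{i>N}v_i$. The linear function $h-\sigma\langle\bar v,x\rangle$ is at least $-3\sigma m\gamma$ on $C$, and its gradient has norm $(1+\sigma^2/N)^{1/2}\le2$. Therefore

$$\hat h\ge-\sigma\gamma-3\sigma m\gamma-2\varepsilon\ge-6\varepsilon.$$

On the other hand, $C$ contains the point $\big(-\frac1{2\sqrt m}\sum_iv_i,\,-8\varepsilon\big)$. The gap of the output is thus at least $2\varepsilon$, and the method fails on the good event. □

The last bound is classical for function values [15]. We verify it for the Minty gap.

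**Lemma 5.7.** *Let $\varepsilon\le1/112$. If, in every dimension, some method solves all instances with $E$ evaluations, then $E\ge1/(65\varepsilon^2)$, however many cuts are allowed.*

*Proof.* Put $m=E+1$ and $\gamma=1/(48m^{3/2})$. Take $C=B_1$ with the exact oracle, and $T=\partial f$, where

$$f(x)=\max\Big\{\|x\|-4,\ \max_{1\le i\le m}\big(\langle v_i,x\rangle-11i\gamma\big)\Big\}.$$

The selection returns the gradient of the first active piece. The simulated run omits the pieces with $i>k$ at call $k$.

On the good event, the $k$-th query $q$ satisfies $|\langle v_i,q\rangle|\le\gamma\|q\|$ for $i\ge k$. The omitted pieces are then strictly below piece $k$ if $\|q\|\le5$, and strictly below $\|q\|-4$ otherwise. So the two runs agree. We also include in the good event the bound $|\langle v_m,p\rangle|\le\gamma$, where $p$ is the projection onto $C$ of the simulated output.

Let $x^*=-m^{-1/2}\sum_iv_i$, $c=(p+x^*)/2$ and $v\in\partial f(c)$. Then

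$$\langle v,p-c\rangle=\langle v,c-x^*\rangle\ge f(c)-f(x^*)\ge\frac1{2\sqrt m}-12m\gamma=\frac1{4\sqrt m}.$$

For an $\varepsilon$-solution the left side is at most $2\varepsilon$. Hence $E+1\ge1/(64\varepsilon^2)$, which gives the claim. □

We now combine the upper and lower bounds. Let $\mathcal N_\delta(\varepsilon)$ be the least $N$ such that, in every dimension, some method solves all instances satisfying Condition 4.1 with $N$ cuts. No limit is placed on evaluations in this definition.

**Theorem 5.8.** *There are absolute constants $c_1,c_2>0$ such that, for every rule $\delta(\cdot)$ and every $0<\varepsilon\le1/112$,*

$$c_1\Psi(\varepsilon)\le\mathcal N_\delta(\varepsilon)\le c_2\,\delta_0^{-2}\min\{\Psi(\varepsilon),\varepsilon^{-2}\}.\tag{5.10}$$

*Algorithm 3 attains the upper bound deterministically with $O(\varepsilon^{-2})$ evaluations, and this order of evaluations is optimal. The bounds (5.10) also hold for the subclass of operators that are $1$-Lipschitz on $B_4$. There the upper bound is attained with $O(\varepsilon^{-1})$ evaluations.*

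*Proof.* By Theorem 5.4 and Lemma 5.7, only the left inequality remains. The exact oracle obeys every rule, so Lemma 5.5 gives $\mathcal N_\delta(\varepsilon)\ge1/(224\varepsilon)$. Hence

$$N:=\max\{\mathcal N_\delta(\varepsilon),\lceil1/\varepsilon\rceil\}\le448\,\mathcal N_\delta(\varepsilon).$$

Since $N$ cuts suffice, Lemma 5.6 shows that (5.8) fails for $r=1/(2048\varepsilon N^2)\le\varepsilon$. Consequently,

$$\Psi(\varepsilon)\le(r\varepsilon)^{-1/2}+s(r)^2\varepsilon^{-2}\le46N+4096N.$$

The operators in Lemmas 5.5 and 5.6 are $1$-Lipschitz, so the argument also applies to the subclass. □

### 5.2 Special cases of the separation rule

**Corollary 5.9.** *(i) For a constant $\delta\in(0,1]$ and $\varepsilon\le1/112$,*

$$\mathcal N_\delta(\varepsilon)=\Theta\left(\frac1\varepsilon+\frac{1-\delta^2}{\delta^2\varepsilon^2}\right),$$

*with absolute constants.*

*For a fixed rule, the following hold as $\varepsilon\to0$.*

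*(ii) $\mathcal N_\delta(\varepsilon)=O(\varepsilon^{-1})$ if and only if $1-\delta(r)=O(r)$ as $r\to0$.*

*(iii) $\mathcal N_\delta(\varepsilon)=o(\varepsilon^{-2})$ if and only if $\delta(r)\to1$ as $r\to0$.*

*(iv) If $1-\delta(r)\asymp r^p$ near $0$, with $0<p\le1$, then $\mathcal N_\delta(\varepsilon)\asymp\varepsilon^{-(2+p)/(1+2p)}$.*

*Proof.* (i) Here $\Psi(\varepsilon)=\varepsilon^{-1}+s_0^2\varepsilon^{-2}$. Moreover, $(1+s_0^2)\min\{\Psi(\varepsilon),\varepsilon^{-2}\}\le\Psi(\varepsilon)+s_0^2\varepsilon^{-2}\le2\Psi(\varepsilon)$.

For a fixed rule, $\mathcal N_\delta\asymp\Psi$ and $s(r)^2\asymp1-\delta(r)$. Taking $r=\varepsilon$ in (1.2) proves sufficiency in (ii) and (iii).

For necessity in (ii), suppose that $\Psi(\varepsilon)<K/\varepsilon$ for all small $\varepsilon$. Then some $r$ satisfies both $r\ge\varepsilon/K^2$ and $s(r)^2\le K\varepsilon$. By monotonicity, $s(\varepsilon/K^2)^2\le K\varepsilon$. Necessity in (iii) follows from $\Psi(\varepsilon)\ge s(0+)^2\varepsilon^{-2}$.

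For (iv), the two terms in (1.2) are monotone in opposite directions, and they have the same order at $r=\varepsilon^{3/(1+2p)}\le\varepsilon$. □

Fukushima's half-spaces meet the threshold in (ii) when the constraint is smooth.

**Corollary 5.10.** *Assume Condition 4.1. Let $C=\{x\mid g(x)\le0\}$, where $g$ is convex and differentiable, $\nabla g$ is $L$-Lipschitz on $B_6$, and $g(\bar x)=-\beta<0$ for some $\bar x$. At $q\notin C$, use the cut*

$$w=g(q)\nabla g(q)/\|\nabla g(q)\|^2.$$

*Then Algorithm 3 finds an $\varepsilon$-solution with $O(\varepsilon^{-1})$ linearizations of $g$. The constant depends only on $L/\beta$.*

*Proof.* By Lemmas 5.1 and 5.2, the oracle is called only where $d(q)\le5$, so the rule needs to hold only there. Let $q\notin C$ be such a point, and put $p=P_C(q)$.

We have $g(p)=0$ and $\beta\le\langle\nabla g(p),p-\bar x\rangle\le2\|\nabla g(p)\|$. The vector $q-p$ is a positive multiple of $\nabla g(p)$, so $g(q)\ge\|\nabla g(p)\|\,d(q)$. Hence

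$$\frac{\|w\|}{d(q)}\ge\frac{\|\nabla g(p)\|}{\|\nabla g(p)\|+Ld(q)}\ge\frac1{1+2Ld(q)/\beta}.$$

Apply Theorem 5.4 with $\delta(r)=(1+2L\min\{r,5\}/\beta)^{-1}$, and take $r=\varepsilon$ in (1.2). □

## 6 Conclusions

We have determined the cost of replacing projections by hyperplanes that separate balls from the feasible set. For every fixed $\delta<1$, the worst-case count rises from order $\varepsilon^{-1}$ to order $\varepsilon^{-2}$, even for affine operators. Among the rules considered, no order is lost exactly when the radius of the ball falls short of the distance by at most a multiple of the squared distance. Formula (1.2) covers the intermediate cases.

The lower bounds concern high dimension and the worst oracle that obeys the rule. Fewer hyperplanes may suffice in a fixed dimension, or when a particular construction supplies more information. For nonconstant rules, a factor of at most $O(\delta_0^{-2})$ remains between the bounds. Rules with $\delta(r)\to0$ as $r\to0$, which can arise without a constraint qualification, are not covered.
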